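\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{oss}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\begin{frontmatter}

\title{Bilinear control to the ground state by superposition of null controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the system
\[
u'(t)+Au(t)+p(t)Bu(t)=0
\]
in a Hilbert space $X$, where $A$ is nonnegative and self-adjoint with compact resolvent, $B$ is bounded from $D(A^{1/2})$ to $X$, and $p$ is a scalar $L^2$ control. Alabau-Boussouira, Cannarsa and Urbani proved local exact controllability to the ground state solution in any time, provided that the linearized system is null controllable in small time $\tau$ at cost at most $e^{\nu/\tau}$.

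We give a short proof that uses no time iteration. Each impulse of the bilinear term is cancelled by a null control of the linearized system. Integrating these controls reduces the problem to one quadratic equation, which is solved by contraction. The initial state need only be close to the ground state in $X$. We also recover the explicit radius and control bound of the original theorem, after two corrections to their statement which we show to be needed.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This note concerns the control system
\begin{equation}\label{u}
\begin{cases}
u'(t)+Au(t)+p(t)Bu(t)=0,& t\in(0,T),\\
u(0)=u_0
\end{cases}
\end{equation}
in a real separable Hilbert space $(X,\langle\cdot,\cdot\rangle,\norm{\cdot})$, under the following standing assumptions:
\begin{itemize}
\item[i)] $A$ is self-adjoint, nonnegative, and has compact resolvent;
\item[ii)] $B$ is linear and, for some $C_B\geq1$ and all $x\in D(A^{1/2})$,
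\[
\norm{Bx}\leq C_B\norm{x}_{1/2},\qquad \norm{x}_{1/2}^2:=\norm{x}^2+\norm{A^{1/2}x}^2;
\]
\item[iii)] the control $p$ belongs to $L^2(0,T)$.
\end{itemize}
The model case is the Fokker--Planck equation with a drift of controlled intensity. Let $\lambda_1\leq\lambda_2\leq\cdots$ be the eigenvalues of $A$ and $\{\varphi_k\}$ a corresponding orthonormal basis of eigenvectors. For bounded $B$, exact controllability to arbitrary targets is ruled out by Ball, Marsden and Slemrod \cite{bms}. One can still try to reach the \emph{ground state solution} $\psi_1(t)=e^{-\lambda_1t}\varphi_1$.

The relevant linear problem is
\begin{equation}\label{lin}
y'(t)+Ay(t)+q(t)B\varphi_1=0,\qquad y(0)=x.
\end{equation}
Following \cite{acu22,acu24}, we say that $\{A,B\}$ is \emph{$1$-null controllable} in time $\tau$ when the \emph{control cost}
\[
N(\tau):=\sup_{\norm{x}=1}\inf\big\{\norm{q}_{L^2(0,\tau)}:\ y(\tau)=0\big\}
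\]
is finite. Alabau-Boussouira, Cannarsa and Urbani showed that a bound $N(\tau)\leq e^{\nu/\tau}$ for small $\tau$ implies local exact controllability of \eqref{u} to $\psi_1$. They treated bounded $B$ in \cite{acu22} and the present setting in \cite[Theorem 3.1]{acu24}.

The proofs known to us all proceed by time iteration. In \cite{acu24}, maximal regularity and four energy estimates show that a null control for \eqref{lin} leaves a quadratic error in \eqref{u}. The error is then driven to zero by induction on infinitely many shrinking intervals. The source term method of Liu, Takahashi and Tucsnak \cite{ltt} runs such an induction for the linear equation with a source, and follows it with a fixed point argument. Beauchard and Marbach \cite{bm} applied that method to scalar-input parabolic equations, including bilinear ones. The most economical approach we know is that of Marbach \cite[Section 3.3]{mar}, who dispenses with the source terms and recasts the iterations of \cite{ltt,acu22,acu24} as one abstract theorem (see \cite{hs} for a recent use). There too the nonlinear flow is compared with the linear one on each of infinitely many time steps.

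Our purpose is to remove the iteration. Suppose that $\lambda_1=0$. Then $v=u-\varphi_1$ solves the linear equation \eqref{lin} with the source $-pBv$, and by Duhamel's principle this source acts as a family of initial data, one for each time $s$. Let $G_sx$ be a pair (control, state) for \eqref{lin} that starts from $x$ at time $s$ and comes to rest within a third of the remaining time. It is then enough to solve
\begin{equation}\label{idea}
(p,v)=G_0v_0-\int G_s\big(p(s)Bv(s)\big)\,ds,\qquad v_0=u_0-\varphi_1.
\end{equation}
We do so in an $L^2$ space whose weight $w$ blows up at the final time. The control cost contributes a factor $w(s)^{1/2}$ to the norm of $G_s$, and the growth of the weight contributes $w(s)^{3/2}$. The product $w(s)^2$ is exactly what the Cauchy--Schwarz inequality absorbs in the term $pBv$, so \eqref{idea} is solved by contraction.

There is no induction, no gluing of controls, and no estimate comparing the nonlinear and linear flows. The only parabolic estimate needed is the elementary Lemma \ref{smooth}. The proof also allows initial data in $X$, where \cite{acu24} requires $D(A^{1/2})$.

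Several ingredients are borrowed. Fixed points in spaces with singular time weights go back to Fursikov and Imanuvilov \cite{fi}. Deriving the weight from the control cost is the idea of \cite{ltt}, the work closest to ours. The quadratic contraction is the usual one of Fujita--Kato theory \cite{fk}, and null-controlled solutions serve as integral kernels, for another purpose, in Miller's transmutation method \cite{mil}. What we have not found in the literature is the replacement of the time iteration by the integral in \eqref{idea}.

Section \ref{prelim} contains two lemmas on the linear problem, and Section \ref{main} the theorem and its proof. Section \ref{appl} gives an example. The appendix justifies two corrections to the explicit estimate stated in \cite{acu24} (see Remark \ref{compare}).

\section{Preliminaries}\label{prelim}

Set $A_1=A-\lambda_1I$, $\mu_k=\lambda_k-\lambda_1\geq0$, and
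\[
S(t)=e^{-tA_1},\qquad (Jf)(t)=\int_0^tS(t-s)f(s)\,ds .
\]
We equip $V=D(A^{1/2})$ with the norm $|x|_V^2=\sum_k(1+\mu_k)\langle x,\varphi_k\rangle^2$. Since $1+\lambda_k\leq(1+\lambda_1)(1+\mu_k)$, we have
\begin{equation}\label{beta}
\norm{Bx}\leq\beta|x|_V,\qquad\norm{B\varphi_1}\leq\beta,\qquad\text{where }\beta:=C_B(1+\lambda_1)^{1/2}\geq1 .
\end{equation}
Let $N_1$ be the control cost of $\{A_1,B\}$. Multiplying $y$ and $q$ in \eqref{lin} by $e^{\lambda_1t}$ gives
\begin{equation}\label{shift}
N_1(\tau)\leq e^{\lambda_1\tau}N(\tau).
\end{equation}

\begin{lem}\label{smooth}
If $0<\tau\leq1/2$, $x\in X$ and $f\in L^1(0,\tau;X)$, then
\[
\norm{S(\cdot)x}_{L^2(0,\tau;V)}\leq\norm{x},\qquad \norm{Jf}_{L^2(0,\tau;V)}\leq\norm{f}_{L^1(0,\tau;X)} .
\]
\end{lem}

\begin{proof}
For every $k$,
\begin{equation}\label{mode}
(1+\mu_k)\int_0^\tau e^{-2\mu_kt}\,dt\leq\tau+\tfrac12\leq1 .
\end{equation}
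This gives the first bound. The second follows from it by Minkowski's integral inequality.
\end{proof}

A \emph{solution} of \eqref{u} is a function $u\in C([0,T];X)\cap L^2(0,T;V)$ that satisfies Duhamel's formula. In terms of $v=e^{\lambda_1t}u-\varphi_1$ and $v_0=u_0-\varphi_1$, the formula reads
\begin{equation}\label{v}
v+J(pB\varphi_1)=S(\cdot)v_0-J(pBv),
\end{equation}
and $u(T)=\psi_1(T)$ means $v(T)=0$.

\begin{oss}\label{unique}
The solution is unique, and for $u_0\in V$ it is the solution considered in \cite{acu24}. To see this, cut $[0,T]$ into finitely many intervals of length at most $1/2$ on which $\beta\norm{p}_{L^2}\leq1/2$. On each of them, Lemma \ref{smooth} shows that $v\mapsto J(pBv)$ has norm at most $1/2$ in $L^2(V)$, which gives uniqueness. By \eqref{mode} and the Cauchy--Schwarz inequality in each mode, $J$ maps $L^2(X)$ into $C(V)$ with norm at most $1$. So the same operator is also a contraction of $C(V)$, and $u\in C([0,T];V)$ whenever $u_0\in V$.
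\end{oss}

\begin{lem}\label{null}
Let $0<\tau\leq1/2$ and $N_1(\tau)<\infty$. There is a linear map $Z_\tau:X\to L^2(\RR;\RR\times V)$ such that $Z_\tau x=(q,y)$ vanishes outside $[0,\tau]$ and satisfies
\begin{equation}\label{Z}
y+J(qB\varphi_1)=S(\cdot)x\quad\text{on }(0,\infty),\qquad \norm{Z_\tau x}_{L^2}\leq\big(1+2\beta N_1(\tau)\big)\norm{x}.
\end{equation}
\end{lem}

\begin{proof}
The controls $q\in L^2(0,\tau)$ with $J(qB\varphi_1)(\tau)=S(\tau)x$ form a nonempty closed affine subspace whose direction does not depend on $x$. Take the one orthogonal to this direction. It depends linearly on $x$ and has least norm, so $\norm{q}_{L^2}\leq N_1(\tau)\norm{x}$. Extend $q$ by zero, define $y$ by \eqref{Z} for $t\geq0$, and set $y=0$ for $t<0$. Then $y(t)=0$ for $t\geq\tau$, and Lemma \ref{smooth} gives $\norm{y}_{L^2(V)}\leq\norm{x}+\beta\norm{q}_{L^2}$.
\end{proof}

\section{Main result}\label{main}

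\begin{thm}\label{thm}
Assume {\rm i)} and {\rm ii)}. Let $\{A,B\}$ be $1$-null controllable in every positive time and suppose that, for some $\nu,T_0>0$,
\begin{equation}\label{cost}
N(\tau)\leq e^{\nu/\tau},\qquad 0<\tau\leq T_0 .
\end{equation}
Let $T>0$.

{\rm(a)} There is $R_T>0$ such that, for every $u_0\in X$ with $\norm{u_0-\varphi_1}<R_T$, there is a control $p\in L^2(0,T)$ for which \eqref{u} has a solution with $u(T)=\psi_1(T)$.

{\rm(b)} Suppose also that
\begin{equation}\label{cost1}
N_1(\tau)\leq e^{1+\nu/\tau},\qquad 0<\tau\leq T_0,
\end{equation}
which is automatic if $\lambda_1T_0\leq1$. Set
\begin{gather*}
T_1=\min\Big\{\frac{6T}{\pi^2},1,T_0\Big\},\qquad \Gamma_0=2\nu+\max\{\log D,0\},\\
D=2\sqrt2\,C_Be^{C_B(\frac54C_B+1)+1}\max\Big\{1+\tfrac32C_B^2,\ \tfrac12C_B^2(1+\lambda_1^{1/2})^2(5+3C_B^2)\Big\}^{1/2}.
\end{gather*}
Then one can take $R_T=e^{-6\Gamma_0/T_1}$, and the control satisfies
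\begin{equation}\label{bounds}
\norm{p}_{L^2(0,T)}\leq e^{\Gamma_0/T_1}\norm{u_0-\varphi_1},\qquad
\norm{p}_{L^2(0,T)}^2\leq\frac{e^{-\pi^2\Gamma_0/T}}{e^{2\pi^2\Gamma_0/(3T)}-1}.
\end{equation}
\end{thm}

\begin{oss}\label{compare}
The constants $T_1,\Gamma_0,D,R_T$ are those of \cite[Theorem 3.1]{acu24}, and our ball contains the ball $\norm{u_0-\varphi_1}_{1/2}<R_T$ used there. Part (b) departs from the statement in the March 2023 arXiv version of \cite{acu24} in two ways.

First, the second bound in \eqref{bounds} is printed there without the square, although the proof there estimates $\norm{p}_{L^2}^2$. Second, for $\lambda_1>0$ that proof applies \eqref{cost} to $\{A_1,B\}$, so its constants refer to the shifted pair. This case is covered by \eqref{cost1}. The appendix shows that the estimate is false if either the square or \eqref{cost1} is dropped. Neither point affects part (a).
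\end{oss}

\subsection{Proof of Theorem \ref{thm}}

By \eqref{shift}, we can ensure \eqref{cost1} by decreasing $T_0$ until $\lambda_1T_0\leq1$. It therefore suffices to prove (b). Put
\[
\theta=\tfrac32T_1<T,\qquad w(t)=e^{6\nu/(\theta-t)},\qquad c=3e^2\beta .
\]
Let $H$ be the Hilbert space of pairs $z=(p,v):(0,\theta)\to\RR\times V$ such that
\[
\norm{z}_H:=\norm{wz}_{L^2(0,\theta;\RR\times V)}<\infty .
\]

\textbf{First step: cancelling one impulse.} For $0\leq s<\theta$ and $x\in X$, define
\[
(G_sx)(t)=(Z_{\tau(s)}x)(t-s),\qquad \tau(s)=\frac{\nu}{\lceil 3\nu/(\theta-s)\rceil} .
\]
We have $\tau(s)\leq(\theta-s)/3\leq\min\{1/2,T_0\}$, so \eqref{cost1} gives $N_1(\tau(s))\leq e^2w(s)^{1/2}$. On the support of $G_sx$ we have $\theta-t\geq\frac23(\theta-s)$, that is, $w(t)\leq w(s)^{3/2}$. Hence, by Lemma \ref{null},
\begin{equation}\label{G}
\norm{G_sx}_{L^2}\leq c\,w(s)^{1/2}\norm{x},\qquad \norm{G_sx}_H\leq c\,w(s)^2\norm{x}.
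\end{equation}
The rounding in $\tau(s)$ serves only to make $(s,x)\mapsto G_sx\in H$ measurable. Indeed, this map is continuous on each of the countably many intervals where $\tau(s)$ is constant, because translations are continuous in $L^2$.

\textbf{Second step: the fixed point.} For $z=(p,v)$ and $\tilde z=(\tilde p,\tilde v)$ in $H$, set
\[
Q(z,\tilde z)=\int_0^\theta G_s\big(p(s)B\tilde v(s)\big)\,ds .
\]
By \eqref{G}, \eqref{beta} and the Cauchy--Schwarz inequality, this Bochner integral converges in $H$, and
\begin{equation}\label{Q}
\norm{Q(z,\tilde z)}_H\leq c\beta\int_0^\theta w(s)^2\,|p(s)|\,|\tilde v(s)|_V\,ds\leq c\beta\,\norm{z}_H\norm{\tilde z}_H .
\end{equation}
Let $W=w(0)$ and $r=2cW^2\norm{v_0}$, so that $\norm{G_0v_0}_H\leq r/2$. Assume that $c\beta r\leq1/4$, that is,
\begin{equation}\label{small}
8c^2\beta W^2\norm{v_0}\leq1 .
\end{equation}
Since $Q$ is bilinear, \eqref{Q} shows that $z\mapsto G_0v_0-Q(z,z)$ maps the closed ball of radius $r$ in $H$ into itself, with Lipschitz constant at most $1/2$. So there is $z=(p,v)$ with
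\begin{equation}\label{fix}
z=G_0v_0-Q(z,z),\qquad\norm{z}_H\leq r .
\end{equation}

\textbf{Third step: the fixed point is a controlled trajectory.} The linear map $\Lambda(p,v)=v+J(pB\varphi_1)$ is bounded from $H$ to $L^2(0,\theta;X)$, so it commutes with Bochner integrals. By \eqref{Z},
\[
(\Lambda G_sx)(t)=\mathbf 1_{\{t>s\}}\,S(t-s)x .
\]
Applying $\Lambda$ to \eqref{fix} therefore yields exactly equation \eqref{v} on $(0,\theta)$. Since $pB(\varphi_1+v)\in L^1(0,\theta;X)$, this equation shows that $v\in C([0,\theta];X)$. Now $wv$ is square integrable and $w$ is not, so $v(\theta)=0$.

Extend $p$ and $v$ by zero to $(\theta,T]$. Then $u=e^{-\lambda_1t}(\varphi_1+v)$ solves \eqref{u} and $u(T)=\psi_1(T)$. This proves controllability under the smallness condition \eqref{small}.

\textbf{The constants.} Since $C_B\geq1$, we have $D\geq4\sqrt2\,e^{13/4}\beta\geq2c$. In particular, $8c^2\beta\leq D^3$ and $4c^3\beta\leq D^4$. Since $W=e^{4\nu/T_1}$ and $T_1\leq1$,
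\[
R_T=W^{-3}D^{-6/T_1}\leq W^{-3}D^{-6}.
\]
Thus $\norm{v_0}<R_T$ implies \eqref{small}. Using \eqref{fix}, \eqref{G}, \eqref{Q} and $w\geq W$, we get
\begin{align*}
\norm{p}_{L^2}&\leq cW^{1/2}\norm{v_0}+W^{-1}c\beta r^2
=\big(cW^{1/2}+4c^3\beta W^3\norm{v_0}\big)\norm{v_0}\\
&\leq(cW^{1/2}+1)\norm{v_0}\leq DW^{1/2}\norm{v_0}\leq e^{\Gamma_0/T_1}\norm{v_0}.
\end{align*}
This is the first bound in \eqref{bounds}. It gives $\norm{p}_{L^2}^2\leq e^{-10\Gamma_0/T_1}\leq e^{-5\pi^2\Gamma_0/(3T)}$, which implies the second. \qed

\section{Application to the Fokker--Planck equation}\label{appl}

Consider, as in \cite[Section 5.1]{acu24}, the problem
\begin{equation}\label{FP}
u_t-u_{xx}+p(t)(xu)_x=0\quad\text{in }(0,T)\times(0,1),\qquad u(t,0)=u(t,1)=0 .
\end{equation}
Here $X=L^2(0,1)$, $V=H^1_0(0,1)$, $\lambda_k=k^2\pi^2$ and $\varphi_k=\sqrt2\sin(k\pi x)$. The operator $Bu=(xu)_x$ satisfies ii).

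To check \eqref{cost} we use \cite[Theorem 1.2]{acu22}, in the form recalled in \cite[Theorem 5.1]{acu24}. It states that $\{A,B\}$ is $1$-null controllable in every time, with a cost satisfying \eqref{cost}, provided that $\langle B\varphi_1,\varphi_1\rangle\neq0$ and, for some $m>0$,
\[
\inf_{k\geq1}\big(\sqrt{\mu_{k+1}}-\sqrt{\mu_k}\big)>0,\qquad \inf_{k\geq2}\mu_k^m\,|\langle B\varphi_1,\varphi_k\rangle|>0 .
\]
For \eqref{FP} the gaps are at least $\pi$, while $\langle B\varphi_1,\varphi_1\rangle=1/2$ and $\langle B\varphi_1,\varphi_k\rangle=(-1)^k2k/(k^2-1)$ for $k\geq2$. So the criterion holds with $m=1/2$. By Theorem \ref{thm}, for every $T>0$, each initial state sufficiently close to $\sqrt2\sin(\pi x)$ in $L^2(0,1)$ can be steered to $\sqrt2\,e^{-\pi^2T}\sin(\pi x)$ at time $T$.

\appendix
\section{The two corrections in Remark \ref{compare}}

Nothing in this appendix is used in the proof of Theorem \ref{thm}. Fix a pair $\{A,B\}$ satisfying i), ii) and \eqref{cost} with $\lambda_1=0$, for example the shift of the pair in Section \ref{appl}. Let $T\leq1/2$ and $0<\varepsilon<1$. Every control that steers $(1-\varepsilon)\varphi_1$ to $\varphi_1$ in time $T$ satisfies
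\begin{equation}\label{lower}
\norm{p}_{L^2}\geq\frac{\varepsilon}{2\beta}.
\end{equation}
This is clear if $\beta\norm{p}_{L^2}>1/2$. Otherwise Lemma \ref{smooth} gives $\norm{u}_{L^2(V)}\leq2$, and the first component of \eqref{u} gives
\[
\varepsilon=\Big|\int_0^Tp\,\langle Bu,\varphi_1\rangle\,dt\Big|\leq2\beta\norm{p}_{L^2}.
\]

\emph{The square is needed.} For small $T$ we have $R_T=e^{-\pi^2\Gamma_0/T}$, so the right-hand side of the second bound in \eqref{bounds} is $o(R_T)$ as $T\to0$. On the other hand, \eqref{lower} with $\varepsilon=R_T/2$ gives $\norm{p}_{L^2}\geq R_T/(4\beta)$.

\emph{Condition \eqref{cost1} cannot be dropped.} Fix $T\leq1/2$ and consider the pair $\{A+\lambda I,e^{-\sqrt\lambda}B\}$ for large $\lambda$. It satisfies ii) with the same $C_B$. If $q$ is a null control for $\{A,B\}$ supported in $[\tau/2,\tau]$, then $e^{\sqrt\lambda-\lambda t}q$ is a null control for the new pair. For $\tau\leq T_0$, the new cost is therefore at most
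\[
e^{\sqrt\lambda-\lambda\tau/2}N(\tau/2)\leq e^{(2\nu+1/2)/\tau}.
\]
So \eqref{cost} holds with constants independent of $\lambda$. With these constants, the formulas in (b) give $D=O(\sqrt\lambda)$. Hence $R_T$ is bounded below by a negative power of $\lambda$, and the right-hand side of the second bound in \eqref{bounds} stays bounded.

Take $\varepsilon=R_T/(2\sqrt{1+\lambda})$, so that $(1-\varepsilon)\varphi_1$ lies within $R_T$ of $\varphi_1$ even in the norm of $D((A+\lambda I)^{1/2})$. If $p$ steers this state to the ground state solution of the new pair, then $e^{-\sqrt\lambda}p$ steers it to $\varphi_1$ for the original pair. By \eqref{lower}, with the $\beta$ of the original pair, $\norm{p}_{L^2}\geq e^{\sqrt\lambda}\varepsilon/(2\beta)$. This tends to infinity with $\lambda$.

\end{document}
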